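# An Exact Threshold for Tuning Ridge Regression to Dominate Least Squares under Heteroskedasticity and Autocorrelation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montiel Olea, Strong, Velez, Xu, and Yu (2026) approximate the prediction risk of ridge regression under heteroskedasticity and autocorrelation. They note that, without a bound on the coefficients, the minimax penalty is zero. Their penalties have nonrandom limits. We ask when zero remains the only minimax choice once the penalty may stay random in the limit. Let $v_1\ge\dots\ge v_k$ be the eigenvalues of the asymptotic variance of least squares. For almost every pair of second-moment matrix and long-run variance, some nonnegative data-driven penalty makes ridge dominate least squares if and only if $v_{m+1}+\dots+v_k>mv_m$ for some $m$. Under homoskedasticity only $m=1$, the classical trace condition, counts. The two answers differ from five covariates onward, and an arbitrarily small amount of heteroskedasticity can make dominance possible.

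## 1 Introduction

Consider $n$ observations from the linear model $y_i=x_i^\top\beta_n+\epsilon_i$ with a fixed number $k$ of covariates. Suppose that

$$
\frac1n\sum_{i=1}^n x_ix_i^\top\overset{p}{\to}\Sigma,\qquad
\frac1{\sqrt n}\sum_{i=1}^n x_i\epsilon_i\overset{d}{\to}\mathcal N_k(0,\Omega),\qquad
\sqrt n(\beta_n-\beta_0)\to b, \tag{1}
$$

where $\Sigma$ and $\Omega$ are positive definite and $\beta_0$ is the vector toward which ridge shrinks. This is the framework of Montiel Olea, Strong, Velez, Xu, and Yu (2026), henceforth MSVXY. It imposes no relation between $\Omega$ and $\Sigma$. In particular, the two matrices need not commute.

MSVXY study penalties $\lambda_n$ for which $\lambda_n/n$ converges to a constant. Every positive constant does worse than least squares (OLS) when $b$ is large, so their recommendations require a bound or a prior on $b$. We ask: *for which $(\Sigma,\Omega)$ can the data choose the penalty so that ridge beats OLS at every $b$?*

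Let $v_1\ge\dots\ge v_k$ be the eigenvalues of $V\equiv\Sigma^{-1}\Omega\Sigma^{-1}$, and define

$$
\Delta_m\equiv v_{m+1}+\dots+v_k-m\,v_m,\qquad m=1,\dots,k. \tag{2}
$$

The literature on Stein estimation suggests the answer $\Delta_1>0$, that is, $\operatorname{trace}(V)>2v_1$. This trace condition is indeed sufficient (Proposition 1).

Our first result (Theorem 1) is that it is not necessary. For a generic pair $(\Sigma,\Omega)$, it is enough that $\Delta_m>0$ for *some* $m$. When the matrices do not commute, the scalar penalty can act as a feedback control that neutralizes the $m-1$ noisiest directions at once.

Our second result (Theorem 2) is the converse. If $\Delta_m\le0$ for every $m$, then every nonzero tuning rule has larger risk than OLS at some $b$. This holds for all pairs $(\Sigma,\Omega)$, includes the cases of equality, and covers all measurable rules, even randomized ones.

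Our third result (Theorem 3) shows what dominance costs when the trace condition fails. Any dominating rule must almost switch itself off when $b$ has a large component in the noisiest direction. This excludes Mallows-type tuning.

**Related Literature:** The trace condition goes back to Bock (1975) and Brown (1975), who studied spherically symmetric shrinkage with unequal variances or weights; see Tan (2015) for a modern account. Hansen (2016) uses a condition of the same form under local asymptotics. Minimax adaptive ridge estimators were constructed by Thisted (1976), Strawderman (1978), Casella (1980), and Maruyama and Strawderman (2005).

The closest reference is Casella (1980), who gives necessary and sufficient conditions for minimaxity within a class of ridge rules of prescribed functional form. All of these ridge papers assume spherical errors, so the noise and the ridge shrinkage share an eigenbasis. To our knowledge, the conditions $\Delta_m>0$ for $m\ge2$ have not appeared before, either as sufficient or as necessary.

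Tibshirani and Rosset (2019) discuss why risk guarantees for tuned ridge are hard to obtain. González-Casasús and Schorfheide (2025) tune shrinkage in time series by unbiased risk estimates that remain random in the limit.

Our proofs borrow integration by parts from Stein (1981) and pole placement from linear control (Wonham, 1967). The impossibility proof follows Blyth (1951) and Brown (1971) in testing a rule against increasingly diffuse priors.

**Outline:** Section 2 sets up the decision problem. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Notation and Framework

Write $S\equiv\Sigma^{-1}$ and $T\equiv\operatorname{trace}(V)$. Let $q_1,\dots,q_k$ be orthonormal eigenvectors of $V$ for $v_1,\dots,v_k$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

Let $\widehat\Sigma\equiv n^{-1}\sum_i x_ix_i^\top$ and $Z_n\equiv\sqrt n(\widehat\beta_{\rm OLS}-\beta_0)$. The ridge estimator satisfies

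$$
\sqrt n(\widehat\beta_{\lambda_n}-\beta_0)=\big(\widehat\Sigma+(\lambda_n/n)\mathbb I_k\big)^{-1}\widehat\Sigma Z_n,
$$

and (1) implies $Z_n\overset{d}{\to}Z\sim\mathcal N_k(b,V)$. We work in this limit problem and treat $(\Sigma,\Omega)$ as known.

A *tuning rule* is a Borel function $\lambda=\lambda(Z,U)\in[0,\infty]$, where $U$ is uniform on $[0,1]$ and independent of $Z$. Its estimator and risk are

$$
\delta\equiv(\mathbb I_k+\lambda S)^{-1}Z,\qquad
\mathcal R(\lambda;b)\equiv\mathbb E_b\big[(\delta-b)^\top\Sigma(\delta-b)\big],
$$

with $\delta=0$ when $\lambda=\infty$. For constant $\lambda$, $\mathcal R/n$ is the approximate excess risk of MSVXY.

Put $D(b)\equiv\mathcal R(\lambda;b)-\mathcal R(0;b)$. A rule is *safe* if $D(b)\le0$ for all $b\in\mathbb R^k$. It *dominates OLS* if $D(b)<0$ for all $b$. OLS is minimax with constant risk, so the safe rules are exactly the minimax rules.

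The limit problem relates to the regression model in two ways.

First, suppose $\lambda(z)$ is continuous almost everywhere, as both rules constructed below are, and set $\lambda_n=n\lambda(Z_n)$. The continuous mapping theorem gives $\sqrt n(\widehat\beta_{\lambda_n}-\beta_n)\overset{d}{\to}\delta-b$. Under the stationarity and moment conditions of Theorem 2 in MSVXY, $n$ times the excess prediction risk then converges to $\mathcal R(\lambda;b)$ for each $b$.

Second, every pair $(\Sigma,\Omega)$ arises in a model where the limit problem is exact. Take a fixed design with $X^\top X=n\Sigma$ and projection matrix $P_X$, and Gaussian errors with covariance $XVX^\top/n+\mathbb I_n-P_X$. The residuals are independent of OLS and their law is free of $\beta_n$. So in this model *any* penalty computed from the data, including cross-validation, is a tuning rule in our sense. The same is true in the classical Gaussian model with spherical errors.

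We distinguish two kinds of pairs.

**Definition 1.** The pair $(\Sigma,\Omega)$ is *aligned* if $q_1$ can be chosen to be an eigenvector of $\Sigma$. It is *generic* if $v_1>\dots>v_k$ and $q_i^\top Sq_j\ne0$ for all $i\ne j$.

Commuting pairs are aligned. They include homoskedasticity ($\Omega\propto\Sigma$) and isotropic features ($\Sigma\propto\mathbb I_k$).

Generic pairs form an open set of full Lebesgue measure. Indeed, $(\Sigma,\Omega)\mapsto(S,V)$ is a diffeomorphism and almost every $V$ has distinct eigenvalues. For each such $V$, the excluded matrices $S$ lie in finitely many hyperplanes.

## 3 Main Results

### 3.1 Rules That Dominate Least Squares

We begin with a benchmark. It adapts the classical minimax ridge rules to matrices that need not commute.

**Proposition 1 (Dominance under the trace condition).** *Suppose $\Delta_1>0$. Let $P$ be the positive definite solution of $TP-VP-PV=S$, and let $\operatorname{cond}(P)$ be its condition number. The rule*

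$$
\lambda(z)=\frac{1}{3\|S\|\sqrt{\operatorname{cond}(P)}+z^\top Pz}
$$

*satisfies $D(b)\le-c/(1+|b|^2)$ for some $c>0$ and all $b$.*

*Proof.* See Appendix A.1.

**Theorem 1 (Dominance without the trace condition).** *Let $m\ge2$ satisfy $\Delta_m>0$. Suppose that $v_1>\dots>v_{m+1}$ and that $q_i^\top Sq_m\neq0$ for all $i<m$. Then some bounded, nonrandomized, almost everywhere continuous tuning rule dominates OLS.*

*Proof.* See Appendix A.2.

The theorem places no upper bound on $v_1,\dots,v_{m-1}$.

Here is the intuition for (2). By Stein's identity, a rule gains when the field $\lambda V\delta$ has enough positive divergence. So the mass of $\lambda$, carried along the flow $\dot z=V\delta$, must keep growing. To keep the bias in check, $\lambda$ can be at most of order $|z|^{-2}$.

Left alone, almost every trajectory escapes along $q_1$. Volume grows at exponential rate $T$ and $|z|^{-2}$ decays at rate $2v_1$, which gives the trace condition.

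In the eigenbasis of $V$, however, $\delta_i\approx z_i-\lambda S_{im}z_m$ near the axis $q_m$. If $S_{im}\ne0$, the penalty can therefore steer $z_i$. It can hold the first $m-1$ coordinates at size $1/z_m$ while the trajectory escapes along $q_m$. The free coordinates contribute volume growth $v_m+\dots+v_k$. Each held coordinate contributes $-v_m$, and the penalty contributes $-2v_m$. The total is $\Delta_m$.

### 3.2 When No Rule Dominates Least Squares

**Theorem 2 (Uniqueness of the minimax penalty).** *Suppose that either*

1. *$\Delta_m\le0$ for all $m=1,\dots,k$, or*
2. *$(\Sigma,\Omega)$ is aligned and $\Delta_1\le0$.*

*Then every safe tuning rule is zero almost everywhere.*

*Proof.* See Appendix A.3.

The flow picture does not by itself prove this theorem. Safety constrains only Gaussian averages of a divergence, and the rule may have no smoothness at all. The proof uses priors that move with the flow, and closes the escape directions $q_1,q_2,\dots$ one at a time.

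Combining the three results gives the threshold.

**Corollary 1 (The exact threshold).**

1. *For a generic pair, some tuning rule dominates OLS if and only if $\max_m\Delta_m>0$.*
2. *For an aligned pair, and for every pair when $k\le4$, some tuning rule dominates OLS if and only if $\Delta_1>0$.*

The claim for $k\le4$ holds because $\Delta_m\le(k-2m)v_m\le0$ for $m\ge2$.

### 3.3 The Size of the Improvement

Under the trace condition, Proposition 1 gives a gain of order $|b|^{-2}$ in every direction. No such gain is available otherwise.

**Theorem 3 (Safe rules when the trace condition fails).** *Suppose $\Delta_1\le0$. There are $c,C>0$, depending only on $(\Sigma,\Omega)$, such that every safe rule satisfies*

$$
\mathbb E_b[\min(\lambda,1)]+|D(b)|\le C(1+|b|)^C\exp\{-c\,(q_1^\top b)^2\}\qquad\text{for all }b.
$$

*Proof.* See Appendix A.4.

Take $b$ large and proportional to $q_1$. The theorem shows that, when $\Delta_1\le0$, no rule bounded below by a positive multiple of $(1+|z|)^{-N}$ is safe, whatever $N$ is. Together with Proposition 1, the trace condition is thus the exact threshold for such rules, for every $(\Sigma,\Omega)$.

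This class contains every minimizer of a Mallows-type criterion

$$
(z-\delta)^\top\Sigma(z-\delta)+2\operatorname{trace}\big((\Sigma+\lambda\mathbb I_k)^{-1}\Gamma\big)
$$

with $\Gamma$ positive definite. The choice $\Gamma=\Omega$ gives the unbiased risk estimate, up to a constant. For $\lambda\in[0,1]$, the first term has derivative at most $2\lambda z^\top Sz$, and the second has derivative below a negative constant. Hence every minimizer is at least $c/(1+|z|^2)$.

## 4 Examples

### 4.1 Five Covariates

Let the data be i.i.d. with $x_i\sim\mathcal N_5(0,\Sigma)$, $\mathbb E[\epsilon_i\mid x_i]=0$, and

$$
\Sigma^{-1}=\operatorname{diag}(50,10,9,8,7),\qquad
\operatorname{Var}(\epsilon_i\mid x_i)=1+\varepsilon\operatorname{sign}(x_{i1}x_{i2}).
$$

At $\varepsilon=0$ the pair is aligned and $\Delta_1=-16$. No nonzero rule is safe.

For $\varepsilon\ne0$, only the $(1,2)$ and $(2,1)$ entries of $V$ change. If $\varepsilon$ is small, $q_1$ and $q_2$ rotate by a small nonzero angle, so $q_1^\top Sq_2\ne0$. Also $\Delta_2$ is close to $4$. By Theorem 1, ridge can be tuned to dominate OLS for every sufficiently small $\varepsilon\neq0$.

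### 4.2 A Few Poorly Estimated Directions

Suppose each of $v_1,\dots,v_r$ exceeds the sum of all later eigenvalues, and the remaining $k-r$ eigenvalues are nearly equal. For $r\ge1$, an aligned pair never admits dominance. A generic pair admits it exactly when

$$k\ge2r+3.$$

The case $r=0$ is Stein's condition $k\ge3$. Each poorly estimated direction costs two more dimensions.

### 4.3 Power-Law Variances

Let $v_j=j^{-\alpha}$ with $\alpha>1$, and let $k$ be large. Aligned pairs admit dominance exactly when $\sum_{j\ge1}j^{-\alpha}>2$, that is, when $\alpha<1.728\ldots$. For generic pairs the threshold is $\alpha<2$. This is because $\sum_{j>m}j^{-\alpha}$ is smaller than, and asymptotic to, $m^{1-\alpha}/(\alpha-1)$.

## 5 Conclusion

For almost every $(\Sigma,\Omega)$, a nonnegative ridge penalty can be tuned to dominate least squares exactly when $v_{m+1}+\dots+v_k>mv_m$ for some $m$. The classical trace condition is the threshold for aligned pairs, which include the homoskedastic model.

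The rule behind Theorem 1 shrinks only on a thin set. It locates the boundary of what is possible, and we do not propose it for applied work. We leave open a null set of pairs with $k\ge5$: those that are not aligned, have $\Delta_1\le0<\max_m\Delta_m$, and fail the nondegeneracy conditions of Theorem 1.

## References

Blyth, C. R. (1951): "On minimax statistical decision procedures and their admissibility," *Annals of Mathematical Statistics*, 22, 22–42.

Bock, M. E. (1975): "Minimax estimators of the mean of a multivariate normal distribution," *Annals of Statistics*, 3, 209–218.

Brown, L. D. (1971): "Admissible estimators, recurrent diffusions, and insoluble boundary value problems," *Annals of Mathematical Statistics*, 42, 855–903.

Brown, L. D. (1975): "Estimation with incompletely specified loss functions (the case of several location parameters)," *Journal of the American Statistical Association*, 70, 417–427.

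Casella, G. (1980): "Minimax ridge regression estimation," *Annals of Statistics*, 8, 1036–1056.

González-Casasús, O. and F. Schorfheide (2025): "Misspecification-robust shrinkage and selection for VAR forecasts and IRFs," arXiv:2502.03693.

Hansen, B. E. (2016): "Efficient shrinkage in parametric models," *Journal of Econometrics*, 190, 115–132.

Maruyama, Y. and W. E. Strawderman (2005): "A new class of generalized Bayes minimax ridge regression estimators," *Annals of Statistics*, 33, 1753–1770.

Montiel Olea, J. L., R. Strong, A. Velez, Z. Xu, and H. Yu (2026): "A simple approximation to the distribution of the ridge regression estimator," arXiv:2608.02539.

Stein, C. M. (1981): "Estimation of the mean of a multivariate normal distribution," *Annals of Statistics*, 9, 1135–1151.

Strawderman, W. E. (1978): "Minimax adaptive generalized ridge regression estimators," *Journal of the American Statistical Association*, 73, 623–627.

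Tan, Z. (2015): "Improved minimax estimation of a multivariate normal mean under heteroscedasticity," *Bernoulli*, 21, 574–603.

Thisted, R. A. (1976): *Ridge Regression, Minimax Estimation, and Empirical Bayes Methods*, Ph.D. thesis, Stanford University.

Tibshirani, R. J. and S. Rosset (2019): "Excess optimism: How biased is the apparent error of an estimator tuned by SURE?" *Journal of the American Statistical Association*, 114, 697–712.

Wonham, W. M. (1967): "On pole assignment in multi-input controllable linear systems," *IEEE Transactions on Automatic Control*, 12, 660–665.

## Appendix A: Proofs of Main Results

The problem is invariant under rotations, so we take $V$ diagonal and $q_j$ the $j$th coordinate vector. Let $g\equiv z-\delta$, and let $f_b$ be the density of $Z$. Expanding the loss and using $V\nabla f_b=-(z-b)f_b$ gives

$$
D(b)=\int\big\{g^\top\Sigma g\,f_b+2(V\Sigma g)^\top\nabla f_b\big\}. \tag{3}
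$$

For a randomized rule, all integrals also run over the value of $U$.

When $\lambda$ is finite, $\Sigma g=\lambda\delta$ and $g^\top\Sigma g=\lambda^2\delta^\top S\delta$. Where a nonrandomized rule is smooth and positive, define

$$
\Psi\equiv\lambda\,\delta^\top S\delta-2\lambda^{-1}\operatorname{div}(\lambda V\delta).
$$

### A.1 Proof of Proposition 1

Since $T>2v_1$, the solution is $P=\int_0^\infty e^{-Tt}e^{tV}Se^{tV}dt$, which is positive definite. Integration by parts in (3) gives $D(b)=\mathbb E_b[\lambda\Psi]$.

Let $Q=(\mathbb I_k+\lambda S)^{-1}$. Then $\partial_\lambda(\lambda Q)=Q^2$ and $\nabla\lambda=-2\lambda^2Pz$, so

$$
\Psi/\lambda=z^\top QSQz-2\lambda^{-1}\operatorname{trace}(VQ)+4z^\top PVQ^2z .
$$

We have $QSQ\preceq S$, $\|\mathbb I_k-Q\|\le\lambda\|S\|$ and $\|\mathbb I_k-Q^2\|\le2\lambda\|S\|$. Also $\lambda|Pz||z|\le\sqrt{\operatorname{cond}(P)}$. Therefore

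$$
\Psi/\lambda\le z^\top Sz-\frac{2T}{\lambda}+4z^\top PVz+2T\|S\|+8v_1\|S\|\sqrt{\operatorname{cond}(P)}\le-z^\top Sz .
$$

The last step uses the formula for $\lambda$, the equation for $P$, and $8v_1<4T$. Hence $D(b)\le-\mathbb E_b[\lambda^2Z^\top SZ]$.

The event $\{|Z|\ge1,\ |Z-b|\le2\}$ has probability bounded below uniformly in $b$. On it, $\lambda^2Z^\top SZ\ge c/(1+|b|^2)$. ∎

### A.2 Proof of Theorem 1

*Step 1: Coordinates at infinity.* On $\{z_m>0\}$ use the coordinates $\chi=(u,w,\xi)$ given by

$$
u_i=z_iz_m\ \ (i<m),\qquad w_j=z_j/z_m\ \ (j>m),\qquad \xi=z_m^{-2}.
$$

For $i<m$ put $a_i=v_i+v_m$ and $d_i=v_iS_{im}$. The $a_i$ are distinct and the $d_i$ are nonzero. Define

$$
\varepsilon=\frac{\Delta_m}{2m},\qquad \mu_0=\frac{\Delta_m}{2S_{mm}},\qquad
u_i^*=\frac{\mu_0d_i}{a_i},\qquad
\kappa_i=\frac{(a_i+\varepsilon)^{m-1}}{d_i\prod_{l<m,\,l\ne i}(a_i-a_l)} .
$$

Consider the penalty $\lambda=\xi\mu$, where $\mu=\mu_0+\kappa^\top(u-u^*)$.

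Let $\zeta=(\xi u,1,w)$, so that $z=z_m\zeta$. Let $\psi=S(\mathbb I_k+\xi\mu S)^{-1}\zeta$, so that $\delta=z_m(\zeta-\xi\mu\psi)$. Under the flow $\dot z=V\delta$ we have $\dot z_m/z_m=h\equiv v_m(1-\xi\mu\psi_m)$, and

$$
\dot u_i=(v_i+h)u_i-v_i\mu\psi_i,\qquad
\dot w_j=(v_j-h)w_j-v_j\xi\mu\psi_j,\qquad
\dot\xi=-2h\xi. \tag{4}
$$

Call this vector field $Y$. It is smooth on a full neighborhood of $\chi^*=(u^*,0,0)$, including points with $\xi\le0$. When $w=0$ and $\xi=0$, we have $h=v_m$ and $\psi_i=S_{im}$. Hence $Y(\chi^*)=0$.

*Step 2: The point $\chi^*$ is a sink.* The Jacobian $J$ of $Y$ at $\chi^*$ is block triangular. Its diagonal blocks are

$$
\operatorname{diag}(a_i)-d\kappa^\top,\qquad \operatorname{diag}(v_j-v_m)_{j>m},\qquad -2v_m .
$$

The first block has characteristic polynomial

$$
\prod_{i<m}(t-a_i)+\sum_{i<m}\kappa_id_i\prod_{l<m,\,l\ne i}(t-a_l).
$$

This polynomial is monic of degree $m-1$ and agrees with $(t+\varepsilon)^{m-1}$ at the $m-1$ points $a_i$. So it equals $(t+\varepsilon)^{m-1}$, and all eigenvalues of $J$ are negative.

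Let $\Pi$ be the positive definite solution of $J^\top\Pi+\Pi J=-\mathbb I_k$. Along (4), the derivative of $(\chi-\chi^*)^\top\Pi(\chi-\chi^*)$ is $-|\chi-\chi^*|^2+O(|\chi-\chi^*|^3)$. Thus $Y$ points inward on the boundary of every sufficiently small sublevel ellipsoid $E$ of this quadratic form.

*Step 3: The sign of $\Psi$.* The change of variables gives $\lambda\,dz=\tfrac12\mu\,z_m^{k-2m+2}\,d\chi$. Consequently

$$
\lambda^{-1}\operatorname{div}_z(\lambda V\delta)=\operatorname{div}_\chi Y+\frac{\kappa^\top\dot u}{\mu}+(k-2m+2)h .
$$

The right side is continuous at $\chi^*$, where it equals

$$
-(m-1)\varepsilon+\sum_{j>m}(v_j-v_m)-2v_m+(k-2m+2)v_m=\Delta_m-(m-1)\varepsilon>\Delta_m/2 .
$$

Also $\lambda\delta^\top S\delta=\mu(\zeta-\xi\mu\psi)^\top S(\zeta-\xi\mu\psi)$, which tends to $\mu_0S_{mm}=\Delta_m/2$ at $\chi^*$. We may therefore choose $E$ so small that $\mu>0$ and $\Psi\le-\Delta_m/4$ on its closure.

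*Step 4: The rule.* Let $N=\{z:z_m>0,\ \chi(z)\in E\}$, a nonempty open set. Set $\lambda=\xi\mu$ on $N$ and $\lambda=0$ elsewhere. This rule is bounded, and it is continuous off the null set $\partial N$.

In (3), apply the divergence theorem on the bounded Lipschitz domain $N\cap\{z_m<r\}$ and let $r\to\infty$. The face $z_m=r$ contributes nothing in the limit, because $f_b$ has Gaussian tails. With $\mathbf n$ the outward normal,

$$
D(b)=\int_N\lambda\Psi f_b+2\int_{\partial N}\lambda f_b\,(V\delta)^\top\mathbf n .
$$

The boundary term is nonpositive by Step 2. By Step 3, $D(b)\le-(\Delta_m/4)\,\mathbb E_b[\lambda]<0$ for every $b$. ∎

### A.3 Proof of Theorem 2

Fix a safe rule. From here on, $x\equiv(2V)^{-1/2}z$ denotes the rescaled observation, which has covariance $\mathbb I_k/2$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $(\Sigma,\Omega)$.

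Define

$$
\ell\equiv\frac{\lambda\Sigma_{11}}{\Sigma_{11}+\lambda}\in[0,\Sigma_{11}].
$$

We must show that $\ell=0$ almost everywhere.

**Test functions.** Let $\mathcal L\equiv\partial_t+(Vx)^\top\nabla$ and $G_t(x)\equiv\exp(-|e^{-tV}x|^2/2)$. Then $\mathcal LG_t=0$ and $\int G_t=Ce^{Tt}$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For $\tau\ge0$ and $\eta>0$, the *wall* $(j,s,\tau,\eta)$ is the function, defined for $t\ge s$,

$$
H_t(x)=\Phi(x_j-\rho_t)+\Phi(-x_j-\rho_t),\qquad
\rho_t=\tau+\eta(a^2+2a),\qquad a=e^{v_j(t-s)/2}.
$$

It satisfies $\Phi(|x_j|-\rho_t)\le H_t\le1$ and $|\nabla H_t|\le\phi(|x_j|-\rho_t)$. We use three further bounds:

$$
H_t+|\nabla H_t|\le2e^{-\rho_t^2/8}\quad\text{if }|x_j|\le\rho_t/2, \tag{5}
$$

$$
\big(|\nabla H_t|-\gamma|x|H_t\big)_+\le e^{-\gamma^2|x|^2/4}\quad\text{for every }\gamma>0, \tag{6}
$$

$$
\mathcal LH_t\ge-v_j\,\frac{\phi(\tau+\eta a)}{\tau+\eta a}. \tag{7}
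$$

Inequality (5) is the Gaussian tail bound.

For (6), put $y=|x_j|-\rho_t$ and recall that $\phi(y)/\Phi(y)\le1+|y|$. If the left side of (6) is positive, then $|y|>\gamma|x|-1$. Hence $y^2\ge\gamma^2|x|^2/2-1$, which gives the required bound on $\phi(y)$.

For (7), put $d=\tau+\eta a$ and $y=\eta(a^2+a)\mp x_j$. Since $\dot\rho_t=v_j\eta(a^2+a)$, we have $\mathcal L\Phi(\pm x_j-\rho_t)=-v_jy\,\phi(y+d)$. For $y\ge0$,

$$
y\,\phi(y+d)\le\phi(d)\,ye^{-yd}\le\frac{\phi(d)}{2d}.
$$

Adding the two signs proves (7).

**Lemma 1.** *There is $t_*>0$, depending only on $(\Sigma,\Omega)$, with the following property. Let $p_t$ be the product of $G_t$ and at most two walls, in distinct coordinates and with a common starting time $s\ge t_*$. Let $\bar\rho_t$ be the largest $\rho_t$ among these walls, and let $F(t)=\int\ell p_t$. Then, for $t\ge s$,*

$$
F'(t)\ge c\int\ell^2|x|^2p_t+\int\ell\,\mathcal Lp_t-Ce^{-c\bar\rho_t^2}. \tag{8}
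$$

*The last term can be dropped if there is no wall. It can also be dropped if $q_1$ is an eigenvector of $\Sigma$ and the only wall is in coordinate $1$.*

*Proof.* A wall is a mixture of unit-variance normal densities in its coordinate. Multiplying such a density by $\exp(-e^{-2v_jt}x_j^2/2)$ gives a multiple of a normal density with variance at least $1/2$. So $p_t$ is the marginal density of $x$ under a finite prior measure on $b$.

Integrate (3) against this prior. Fubini's theorem applies because $|g|\le|z|$ and $p_t$ has Gaussian tails. Safety gives

$$
\int g^\top\Sigma g\,p_t+\int\big((2V)^{1/2}\Sigma g\big)^\top\nabla p_t\le0. \tag{9}
$$

On the eigenspace of $\Sigma$ with eigenvalue $\sigma$, the map $z\mapsto\Sigma g$ multiplies by $\ell_\sigma=\lambda\sigma/(\sigma+\lambda)$. We have $c\ell\le\ell_\sigma\le C\ell$ and $\ell_\sigma-\ell=\ell\ell_\sigma(1/\Sigma_{11}-1/\sigma)$. Hence there are constants $c_1,C_1>0$ with

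$$
g^\top\Sigma g\ge c_1\ell^2|x|^2,\qquad (2V)^{1/2}\Sigma g=2\ell Vx+\nu,\qquad|\nu|\le C_1\ell^2|x| .
$$

Set $\gamma=c_1/(6C_1)$. Since $\ell$ is bounded, (9) implies

$$
-2\int\ell\,(Vx)^\top\nabla p_t\ge\frac{c_1}2\int\ell^2|x|^2p_t-C\int|x|\big(|\nabla p_t|-3\gamma|x|p_t\big)_+ . \tag{10}
$$

The left side equals $2F'(t)-2\int\ell\,\mathcal Lp_t$.

Choose $t_*>0$ with $e^{-2v_kt_*}\le\gamma$, so that $|\nabla G_t|\le\gamma|x|G_t$. With no wall, the last integral in (10) vanishes. With walls, the product rule and (6) bound the positive part by $2e^{-\gamma^2|x|^2/4}$ everywhere. By (5), it is also at most $2e^{-\bar\rho_t^2/8}$ on $|x|\le\bar\rho_t/2$. So the last integral is at most $Ce^{-c\bar\rho_t^2}$, which proves (8).

If $q_1$ is an eigenvector of $\Sigma$, then $\nu_1=0$. The last integral in (10) then needs only the gradient in $x_2,\dots,x_k$. It vanishes when the only wall is in coordinate $1$. ∎

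We record one special case. For a single wall $(j,s,0,r)$ with $r\ge1$, (7) and (8) give

$$
F'(t)\ge c\int\ell^2|x|^2p_t-\omega(t),\qquad
\omega(t)\equiv Ce^{Tt-cr^2a^2},\qquad
\int_s^\infty\omega\le Ce^{Ts-cr^2}. \tag{11}
$$

The last bound uses $r^2a^2\ge(r^2+a^2)/2$.

**Closed coordinates.** For $\theta>0$ define

$$
M_j(t,\theta)\equiv\int_{|x_j|\ge\theta e^{v_jt}}\ell\,G_t .
$$

Call coordinate $j$ *closed* if $M_j(t,\theta)\to0$ as $t\to\infty$ for every $\theta>0$.

By (5), a wall in coordinate $j$ with $\rho_t\ge2\theta e^{v_jt}$ satisfies

$$
\int\ell\,G_tH_t\le M_j(t,\theta)+Ce^{Tt-\rho_t^2/8}. \tag{12}
$$

Every wall meets this requirement for some $\theta>0$. So $F(t)\to0$ whenever $p_t$ contains a wall in a closed coordinate.

The next lemma shows that a closed coordinate confines the rule to a thin neighborhood of a hyperplane.

**Lemma 2.** *Let coordinate $i$ be closed.*

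*(a) For $r\ge1$ and $s\ge t_*$, we have $\int_{|x_i|\ge3r}\ell\,G_s\le Ce^{Ts-cr^2}$.*

*(b) Let $m\ne i$ and $\theta>0$, and let $\Lambda(t)$ be either $t$ or $\log t$. Suppose that $M_m(t,\theta)\le e^{A\Lambda(t)}$ for some $A\ge1$ and all large $t$. Then there is $K>0$ such that*

$$
I_s\equiv\int\ell\,G_s\,\mathbf 1\big\{|x_m|\ge6\theta e^{v_ms},\ |x_i|\ge K\Lambda(s)e^{-v_ms}\big\}\longrightarrow0\qquad(s\to\infty).
$$

*Proof.* (a) Use the wall $(i,s,0,r)$. At time $s$ it is at least $1/2$ on $|x_i|\ge3r$. Since $F(t)\to0$, (11) gives $F(s)\le Ce^{Ts-cr^2}$.

(b) Let $s$ be large. With $\varepsilon$ and $K$ to be chosen, put

$$
r=2\theta e^{v_ms},\qquad\tau=\varepsilon r,\qquad\eta=\tfrac13K\Lambda(s)e^{-v_ms}.
$$

Let $H$ be the wall $(m,s,0,r)$ and let $\widetilde H$ be the wall $(i,s,\tau,\eta)$. Write $\tilde a=e^{v_i(t-s)/2}$ and take $p_t=G_tH_t\widetilde H_t$.

On the set defining $I_s$ we have $H_s\ge1/2$. There we also have $\widetilde H_s\ge\Phi(-\tau)\ge\phi(\tau)/(2\tau)$, because $\tau\ge1$. Thus

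$$I_s\le \frac{4\tau}{\phi(\tau)}F(s).$$

By (7), $\mathcal L\widetilde H_t\ge-v_i\tau^{-1}\phi(\tau)e^{-\tau\eta\tilde a}$. By (12), $\int\ell G_tH_t\le2e^{A\Lambda(t)}$ for all $t\ge s$. The contribution of $\mathcal LH_t$ and the last term of (8) are bounded as in (11), with constants that do not depend on $\tau$ or $\eta$. Therefore

$$
F'(t)\ge-2v_i\frac{\phi(\tau)}{\tau}\,e^{A\Lambda(t)-\tau\eta\tilde a}-\omega(t).
$$

Coordinate $i$ is closed, so $F(t)\to0$. Integrating over $[s,\infty)$ gives

$$
I_s\le8v_i\int_s^\infty e^{A\Lambda(t)-\tau\eta\tilde a}\,dt+C\varepsilon r\,e^{Ts-(c-\varepsilon^2/2)r^2}.
$$

Take $\varepsilon^2=c$. The second term then tends to zero.

Since $\tau\eta=\frac23\varepsilon\theta K\Lambda(s)$, we can choose $K$ so that $\tau\eta=4A\Lambda(s)$. Then $\tau\eta\tilde a\ge2A\Lambda(s)+\tilde a$. Also $\Lambda(t)\le\Lambda(s)+t-s$. So the integral is at most

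$$
e^{-A\Lambda(s)}\int_0^\infty\exp\big(Ay-e^{v_iy/2}\big)\,dy,
$$

which tends to zero. ∎

**Lemma 3.** *If $\Delta_m\le0$ and all coordinates $i<m$ are closed, then coordinate $m$ is closed.*

*Proof.* Suppose not. Then there are $\theta_0,\varepsilon_0>0$ such that $M_m(s,\theta_0)\ge4\varepsilon_0$ for arbitrarily large $s$. Fix any $\theta\in(0,\theta_0/36]$. In this proof, constants may also depend on $\theta$ and on the rule.

*Step 1: The mass persists.* For one such $s$, let $p_t$ be $G_t$ times the wall $(m,s,0,r)$ with $r=12\theta e^{v_ms}$. Then

$$12\theta e^{v_mt}\le\rho_t\le36\theta e^{v_mt},$$

so $F(t)\ge M_m(t,36\theta)/2$. In particular $F(s)\ge2\varepsilon_0$. Choose $s$ so large that $\int_s^\infty\omega\le\varepsilon_0$ in (11). Then $F(t)\ge\varepsilon_0$ for all $t\ge s$.

*Step 2: A differential inequality.* Suppose the growth hypothesis of Lemma 2(b) holds for this $\theta$ and some $\Lambda$. For $K$ large enough to serve all $i<m$, put

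$$
W_t=\big\{|x_m|\ge6\theta e^{v_mt},\ \ |x_i|\le K\Lambda(t)e^{-v_mt}\text{ for all }i<m\big\}.
$$

By (5) and Lemma 2(b), the part of $F(t)$ coming from outside $W_t$ tends to zero. Moreover,

$$
\int_{W_t}\frac{G_t}{|x|^2}\le Ce^{-2v_mt}\big(\Lambda(t)e^{-v_mt}\big)^{m-1}e^{(v_m+\dots+v_k)t}=C\Lambda(t)^{m-1}e^{\Delta_mt}.
$$

Since $\Delta_m\le0$, the Cauchy–Schwarz inequality gives, for large $t$,

$$
\tfrac14F(t)^2\le\Big(\int_{W_t}\ell p_t\Big)^2\le C\Lambda(t)^{m-1}\int\ell^2|x|^2p_t .
$$

Insert this in (11). The error $\omega(t)$ decays faster than any exponential and $F\ge\varepsilon_0$. Hence $F'\ge cF^2\Lambda^{1-m}$ for large $t$. Integrating $-(1/F)'$ yields

$$
\frac1{F(t)}\ge c\int_t^\infty\Lambda(y)^{1-m}\,dy. \tag{13}
$$

*Step 3: Two applications of (13).* The choice $\Lambda(t)=t$ is always allowed, because $M_m\le Ce^{Tt}$. Restricting the integral in (13) to $[t,t+1]$ gives $F(t)=O(t^{m-1})$. Hence $M_m(t,36\theta)=O(t^{m-1})$.

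Since $\theta$ can be arbitrarily small, $M_m(t,\theta)=O(t^{m-1})$ for every $\theta>0$. The choice $\Lambda(t)=\log t$ is therefore also allowed. With this choice the integral in (13) diverges, which contradicts $F\ge\varepsilon_0$. ∎

**Proof of case 1.** By Lemma 3 and induction, every coordinate is closed.

For $r\ge1$ take $s=t_*+v_k^{-1}\log r$. Then $G_s\ge e^{-18k}$ on the cube $\max_j|x_j|\le6r$. Lemma 2(a) gives

$$
\int_{3r\le\max_j|x_j|\le6r}\ell\le Cr^{T/v_k}e^{-cr^2}.
$$

Summing over $r=1,2,4,\dots$ shows that $\int\ell<\infty$.

Now apply Lemma 1 with no wall. The function $F(t)=\int\ell G_t$ is bounded by $\int\ell$. Because $G_t$ increases in $t$, we also have $F'(t)\ge c\int\ell^2|x|^2G_{t_*}$ for all $t\ge t_*$. This forces $\ell=0$ almost everywhere.

**Proof of case 2.** By Lemma 3, coordinate $1$ is closed. Apply Lemma 1 to the wall $(1,t_*,\tau,\eta)$ with $\tau\ge1$. The last term of (8) is absent, and $F(t)\to0$. By (7),

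$$
\frac{\phi(\tau)}{2\tau}\int_{|x_1|\ge3\eta}\ell\,G_{t_*}\le F(t_*)\le C\,\frac{\phi(\tau)}{\tau}\int_{t_*}^\infty e^{Tt-\tau\eta a}\,dt .
$$

Cancel $\phi(\tau)/\tau$ and let $\tau\to\infty$. By dominated convergence, $\ell=0$ almost everywhere on $|x_1|\ge3\eta$. Since $\eta>0$ is arbitrary, $\ell=0$ almost everywhere. ∎

### A.4 Proof of Theorem 3

We keep the notation of Appendix A.3. By Lemma 3, coordinate $1$ is closed.

Let $\mu=(2V)^{-1/2}b$ and $s=t_*+v_k^{-1}\log(1+|\mu|)$. Then $|e^{-sV}x|^2/2\le|x-\mu|^2+1$. The density of $x$ is proportional to $e^{-|x-\mu|^2}$, so it is at most $CG_s$.

Suppose $r\equiv|\mu_1|/6\ge1$. Lemma 2(a) and the Gaussian tail bound give

$$
\mathbb E_b[\ell]\le C\int_{|x_1|\ge3r}\ell\,G_s+C\,\mathbb P_b(|x_1|<3r)\le C(1+|b|)^{T/v_k}e^{-cb_1^2}.
$$

If $r<1$, the final bound holds because $\ell$ is bounded. Since $\min(\lambda,1)\le C\ell$, this bounds the first term in the theorem.

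For the second term, safety and $|\Sigma g|\le C\ell|Z|$ give

$$
0\le-D(b)\le2\,\mathbb E_b\big[(Z-b)^\top\Sigma g\big]\le C(1+|b|)\big(\mathbb E_b[\ell^2]\big)^{1/2}.
$$

As $\ell^2\le\Sigma_{11}\ell$, the claim follows after adjusting $c$ and $C$. ∎
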